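# Over-parameterization Does Not Accelerate Convergence to Robustness: Lower Bounds at Every Depth and Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Smorodinsky, Gimpelson and Safran proved that gradient descent (GD) on two ReLU neurons and two training points approaches the optimal robustness margin at rate $\Theta(1/\ln t)$. They argued that larger networks are unlikely to do better. We prove lower bounds with no restriction on the size of the network.

Our main theorem applies to every dataset lying in a subspace of codimension $k\ge1$, and hence to every dataset with fewer points than dimensions. It shows that, whatever follows a dense Gaussian first layer, the robustness margin is stochastically dominated by that of a linear predictor with the same first-layer growth. For homogeneous ReLU networks with $L$ layers, the decision boundary is therefore $\Omega((\ln t)^{-1/L})$ away from its limit, and the robustness margin is $\Omega((\ln t)^{-2/L})$ away from the optimum. Both exponents are attained.

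For data that span the input space, we study gradient flow (GF) on depth-2 networks. On almost every dataset, in any dimension, the normalized margin converges no faster than $c/\ln t$, where $c>0$ is independent of the width and the initialization. In one dimension we also compute the exact leading constant for the robustness margin.

## 1 Introduction

Once a homogeneous network fits its training data, further training moves its direction towards a KKT point of a margin maximization problem [2, 3]. In some settings this limit is adversarially robust [10]. Such a guarantee is useful only if the limit is approached in a reasonable number of steps. For linear predictors it is not: the margin converges at rate $1/\ln t$ [5, 6].

Smorodinsky, Gimpelson and Safran [1] obtained the same rate for the robustness margin of a non-linear network. They pointed out why this does not follow from the slow growth of the weights. The margin depends only on the zero set of the network, and a non-linear model might put that set in the right place long before its parameters settle. They excluded this possibility for two neurons trained on the points $\pm1$ by following every activation pattern. They expected the obstruction to persist in larger models, where such an enumeration is out of reach.

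In this paper we identify two obstructions that survive at every width.

The first needs no knowledge of activation patterns. Suppose that the data miss $k$ directions of the input space, and that the first layer $W$ is initialized with variance $\sigma^2$. Let $\gamma^\star$ be the optimal robustness margin, and let $e$ be the unit vector joining a closest pair of oppositely labeled points. We prove that, at every time, the robustness margin is stochastically dominated by

$$
\gamma^\star\,\frac{\|We\|}{\sqrt{\|We\|^2+\sigma^2\chi^2_k}}. \tag{1}
$$

The rest of the network is arbitrary, and a linear readout attains (1). Thus non-linearity cannot provide the shortcut described above. The first of $L$ trained layers grows only like $(\ln t)^{1/L}$, so depth makes the best possible rate worse. For fixed $\sigma$, even a constant fraction of $\gamma^\star$ requires $\exp(\Omega(k^{L/2}))$ iterations.

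The second obstruction remains when the data span the input space. Support vectors with different KKT multipliers must have different losses, so their margins differ by an additive constant. We show that this happens for depth-2 networks on almost every dataset. For univariate data we compute how far it displaces the decision boundary.

After reviewing related work, we fix notation in Section 2. Section 3 states the bound (1), and Section 4 derives the rates for deep networks. Section 5 treats data that span the input space and lists the cases left open. Proofs appear in the appendices.

### 1.1 Related work

**Slow margin convergence.** For linear predictors, Soudry et al. [5] and Nacson et al. [6] established the $1/\ln t$ rate. The relation between the bounded part of the weights and the logarithms of the multipliers is due to [5], and Section 5 carries that idea to ReLU networks. For homogeneous networks, Lyu and Li [2] and Schechtman and Schreuder [4] determined the growth of the norm. Ji and Telgarsky [3] proved directional convergence without a rate. Precise asymptotics are known for minimal ReLU models [1, 13]. We know of no earlier lower bound on the convergence rate of the robustness margin that covers general samples, widths and depths.

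**Implicit bias and robustness.** Vardi et al. [8] and Frei et al. [9] give data on which the limit is not robust, while Min and Vidal [10] give a setting in which training is biased towards robust solutions. Our bounds require no knowledge of whether the limit is robust.

**Data on a subspace.** The work closest to Section 3 is that of Melamed, Yehudai and Vardi [7]. They observed that first-layer weights orthogonal to the data keep their initial values, and used this to construct adversarial examples in depth-2 ReLU networks. We start from the same observation. The argument that removes all assumptions on the later layers, the exact bound (1), and the resulting rates are new to our knowledge.

**Univariate networks of minimum norm.** These networks were characterized by Boursier and Flammarion [11] for regression and by Drabik et al. [12] for classification. We claim no novelty for the shape of the optimum in Section 5.2. We rederive it because the rate depends on its multipliers.

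## 2 Preliminaries and Notation

### 2.1 Notation and terminology

A dataset $\{(x_i,y_i)\}_{i=1}^n\subset\mathbb R^d\times\{\pm1\}$ has distinct inputs and contains both labels. For a model $\Phi(\theta;\cdot)$, write $q_i(\theta)=y_i\Phi(\theta;x_i)$. As in [1], the *robustness margin* is

$$
\gamma(\theta)=\min_i\ \inf\{\|\Delta\|:\ y_i\Phi(\theta;x_i+\Delta)\le0\}.
$$

Its optimal value $\gamma^\star$ is half the smallest distance between oppositely labeled inputs.

An *$L$-layer ReLU network* is fully connected, has arbitrary widths, and may have biases in its first layer only. All its parameters are trained, so it is positively homogeneous of degree $L$ in $\theta$. Its *normalized margin* is $\bar\gamma(\theta)=\min_iq_i(\theta)/\|\theta\|^L$. We train it on the exponential loss $\mathcal L(\theta)=\frac1n\sum_i\exp(-q_i(\theta))$.

GF means an absolutely continuous solution of the Clarke inclusion $\dot\theta\in-\partial\mathcal L(\theta)$. GD and its minibatch version, SGD, use a constant step size and a fixed value in $[0,1]$ for the derivative of the ReLU $[\cdot]_+$ at zero.

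### 2.2 Preliminaries on implicit bias

We say that GF *succeeds* if $\mathcal L<1/n$ at some time. We say that GD or SGD succeeds if $\liminf_t\bar\gamma(\theta_t)>0$.

**Theorem 2.1** ([2, 3]). *If GF on an $L$-layer ReLU network succeeds, then $\|\theta_t\|^L=\Theta(\ln t)$ and $\ln(1/\mathcal L(\theta_t))\sim\ln t$. Moreover, $\theta_t$ converges in direction to a KKT point of*

$$
\min_\theta\ \tfrac12\|\theta\|^2\quad\text{subject to}\quad q_i(\theta)\ge1\ \text{ for all }i. \tag{2}
$$

A feasible $\theta$ is a KKT point with *multipliers* $\lambda\ge0$ if $\theta\in\sum_i\lambda_i\partial q_i(\theta)$ and $\lambda_i=0$ whenever $q_i(\theta)>1$.

**Theorem 2.2** ([4]). *If GD or SGD on an $L$-layer ReLU network succeeds, then $\|\theta_t\|^L=\Theta(\ln t)$.*

## 3 No Architecture Is More Robust than a Linear Predictor

Let $V\subset\mathbb R^d$ be a linear subspace containing the training inputs, with $k=d-\dim V\ge1$. Consider any model

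$$
\Phi(\theta;x)=F(\phi;Wx),\qquad \theta=(W,\phi),
$$

where $F$ is continuous and $\phi$ collects all other parameters, including biases. In orthonormal coordinates for $V\oplus V^\perp$, write $W=(W_V,\Xi)$, and put $\theta_V=(W_V,\phi)$.

**Assumption 3.1.** The entries of $\Xi$ are independent $\mathcal N(0,\sigma^2)$ variables. Training does not change $\Xi$, and the trajectory of $\theta_V$ is independent of $\Xi$.

The training loss depends only on $\theta_V$. Suppose that $W$ is initialized with i.i.d. centered Gaussian entries, independently of $\phi$. Then the assumption holds automatically for GD, SGD, momentum and normalized GD, with any loss and without weight decay. It also holds for GF, provided that any choice between several solutions is made independently of $\Xi$. We write $\mathbb P_V$ for probability conditional on the entire trajectory of $\theta_V$.

**Theorem 3.2.** *Let $x_+,x_-$ be a closest pair of oppositely labeled inputs, and let $e=(x_+-x_-)/(2\gamma^\star)$. Under Assumption 3.1, for every time $t$ and every $0<r<\gamma^\star$,*

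$$
\mathbb P_V\big[\gamma(\theta_t)>r\big]\ \le\ \mathbb P\left[\sigma^2\chi_k^2\le\|W_te\|^2\Big(\frac{\gamma^{\star2}}{r^2}-1\Big)\right], \tag{3}
$$

*where the probability on the right is over a chi-squared variable with $k$ degrees of freedom.*

This is the stochastic domination by (1), and it cannot be improved. Take the dataset $x_\pm=\pm\gamma^\star e$, the subspace $V=\mathbb Re$, and the readout $F(h)=\langle We,h\rangle$ with $We\neq0$. Then $\gamma$ has exactly the law (1), at any width.

The proof, in Appendix C, rests on a geometric observation. Changing the component of $\Xi$ along $We$ shears the classifier, whatever $F$ is. Two very different shears of one classifier cannot both separate large balls around $x_+$ and $x_-$. Hence the shears that give a robust classifier form a set of small diameter, and among sets of a given diameter a centered ball has the largest Gaussian measure.

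The proof applies to any oppositely labeled pair in $V$, including test points. It then bounds the smaller of their two robustness radii, with half their distance in place of $\gamma^\star$. The time $t$ may be any function of the trajectory of $\theta_V$, so early stopping based on data in $V$ is covered.

## 4 Exponentially Slow Convergence at Every Depth and Width

### 4.1 The best possible rates

Consider an $L$-layer ReLU network, with training inputs in the unit ball. When training succeeds, Theorems 2.1 and 2.2 show that

$$
C=\sup_{t\ge2}\frac{\|W_V(t)\|}{(\ln t)^{1/L}}<\infty.
$$

If $\theta_t$ converges in direction, let $P_\infty$ be the set on which the limiting network is positive. Let $D_t$ be the supremum of $\operatorname{dist}(x,\partial P_\infty)$ over all $\|x\|\le3$ that belong to exactly one of $P_\infty$ and $\{\Phi(\theta_t;\cdot)>0\}$, with $\sup\emptyset=0$. This measures how far the decision boundary is from its limit.

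**Theorem 4.1.** *Train an $L$-layer ReLU network of any widths by GF, GD or SGD under Assumption 3.1, and suppose that training succeeds. For $\delta\in(0,1)$, put*

$$
\varepsilon_t=\frac{\delta\sigma\sqrt{k/3}}{C(\ln t)^{1/L}}.
$$

1. *For each $t\ge2$, with $\mathbb P_V$-probability at least $1-\delta^k$,*
$$
\gamma(\theta_t)\le\frac{\gamma^\star}{\sqrt{1+\varepsilon_t^2}}.
$$
*Moreover, $\limsup_t(\ln t)^{2/L}(\gamma^\star-\gamma(\theta_t))>0$ almost surely.*

2. *If $\theta_t$ converges in direction, as it does for GF, then for each sufficiently large $t$ we have $D_t\ge\varepsilon_t$ with $\mathbb P_V$-probability at least $1-\delta^k$.*

The second statement is informative whether or not the limit is optimally robust. Neither exponent can be improved, as the dataset of [1] shows when it is placed in $\mathbb R^d$.

**Proposition 4.2.** *Train an $L$-layer ReLU network without biases on the points $\pm e_1\in\mathbb R^d$ with labels $\pm1$. If training succeeds, then $\gamma^\star-\gamma(\theta_t)=O((\ln t)^{-2/L})$. If the direction also converges, then $D_t=O((\ln t)^{-1/L})$.*

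Both results are proved in Appendix D.

### 4.2 Non-asymptotic consequences

One may ask, as [1] does, whether a reasonably good margin comes quickly even though the optimum does not. Taking $\delta=1/2$ in Theorem 4.1 and solving for $t$ gives the following answer.

**Corollary 4.3.** *In the setting of Theorem 4.1, let $\alpha\in(0,1)$ and $t\ge2$. If $\mathbb P_V[\gamma(\theta_t)>\alpha\gamma^\star]>2^{-k}$, then*

$$
t>\exp\left[\left(\frac{\alpha^2}{1-\alpha^2}\cdot\frac{k\sigma^2}{12C^2}\right)^{L/2}\right].
$$

Fix the data in $V$, the hidden widths and $\sigma$, and increase the ambient dimension. The law of the trajectory of $\theta_V$ does not change, and so neither does the law of $C$. Any fixed fraction of the optimal margin then takes $\exp(\Omega(k^{L/2}))$ iterations, even when the limit is optimally robust.

If instead $\sigma^2$ scales as $1/d$, then $k\sigma^2$ stays bounded, and the corollary is mainly informative as $\alpha\to1$. The constant $C$ may also grow with the width. Thus width can change the constants in this section, but not the exponents.

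## 5 Data That Span the Input Space

We now drop Assumption 3.1. The initialization is arbitrary, and we run GF on both layers of

$$
\Phi(\theta;x)=\sum_{j=1}^m a_j[\langle w_j,x\rangle+b_j]_+. \tag{4}
$$

### 5.1 A lower bound uniform in the width

The network (4) is $\frac12\|\theta\|^2$-Lipschitz, so $2\bar\gamma(\theta)$ is the robustness radius certified by its norm. This certificate converges slowly on almost every dataset.

**Theorem 5.1.** *Fix $n$, $d$ and the labels. For almost every choice of inputs there is $c>0$ such that every successful GF trajectory of (4), at every width, satisfies*

$$
\limsup_{t\to\infty}\ \ln t\cdot\Big(1-\frac{\bar\gamma(\theta_t)}{\bar\gamma_\infty}\Big)\ge c,\qquad\text{where }\ \bar\gamma_\infty=\lim_{t\to\infty}\bar\gamma(\theta_t).
$$

The proof, in Appendix E, bounds the left side from below by the difference between the Shannon entropy and the min-entropy of the normalized multipliers. This difference vanishes only when all positive multipliers are equal, and we show that such a coincidence is non-generic.

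### 5.2 The exact rate for univariate data

Let $-1<x_1<\dots<x_n<1$, and put $s(x)=\sqrt{1+x^2}$. A *gap* is an open interval between consecutive inputs with different labels. Denote the gaps, from left to right, by $I_1,\dots,I_J$, and let $S$ be the set of their endpoints.

Let $\ell_l$ be the affine function that equals the labels at the endpoints of $I_l$. For $1\le l<J$, let $\beta_l$ be the point where $\ell_l=\ell_{l+1}$, and let $T_l(x)=(1+\beta_lx)/s(\beta_l)$. Set $T_0=T_J=0$. For an endpoint $p$ of $I_l$, denote the other endpoint by $p^{(l)}$. For $p\in S$, define

$$
\lambda^\star_p=\frac{s(p^{(1)})}{|I_1|}\quad(J=1),\qquad\qquad
\lambda^\star_p=\sum_{l:\,p\in\partial I_l}\frac{(T_{l-1}+T_l)(p^{(l)})}{|I_l|}\quad(J\ge3). \tag{5}
$$

Set $\lambda^\star=0$ at all other inputs.

**Theorem 5.2.** *Suppose that GF on (4) succeeds and that one of the following holds:*

- *$J=1$; or*
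- *$J\ge3$, the inputs lie outside a fixed null set, and the limiting KKT point solves (2) optimally among networks of all widths.*

*Then every zero $x^\star(t)$ of the network in a gap $(p,p')$ satisfies*

$$
x^\star(t)=\frac{p+p'}2+\frac{p'-p}{4}\cdot\frac{\ln(\lambda^\star_{p'}/\lambda^\star_p)+o(1)}{\ln t}. \tag{6}
$$

*Moreover,*

$$
\lim_{t\to\infty}\ \ln t\cdot\big(\gamma^\star-\gamma(\theta_t)\big)=\frac{\gamma^\star}{2}\max_{\text{shortest gaps }(p,p')}\left|\ln\frac{\lambda^\star_{p'}}{\lambda^\star_p}\right|, \tag{7}
$$

*and this limit is positive for almost every choice of inputs.*

The constant depends on neither the width nor the initialization. For $J=1$ it equals $\frac{\gamma^\star}4\big|\ln\frac{1+p^2}{1+p'^2}\big|$, which vanishes when $p=-p'$. So a null set must be excluded from the final claim. In [1], where the output weights are fixed and the inputs are exactly $\pm1$, the constant is instead determined by the initialization.

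The proof, in Appendix F, shows that breakpoints converging to support vectors reach them in finite time. It also shows that the neurons left inside a gap have a vanishing effect. For $m\ge2J$, the optimality hypothesis holds on a nonempty open set of initializations.

**What remains open.** Theorem 5.2 does not cover $J=2$, or suboptimal KKT limits when $J\ge3$. For data that span $\mathbb R^d$, we do not bound the robustness margin itself when $d\ge2$ or $L\ge3$. The results of this section concern GF only.

## A Appendix-specific Notation

For the network (4), write $u_j=(w_j,b_j)$ and $\tilde x=(x,1)$, and define

$$
G_\lambda(u)=\sum_i\lambda_iy_i[\langle u,\tilde x_i\rangle]_+.
$$

The symbol $g_{ij}\in[0,1]$ denotes a subgradient of the ReLU at $\langle u_j,\tilde x_i\rangle$. The KKT stationarity conditions read

$$
a_j=G_\lambda(u_j),\qquad u_j=a_j\sum_i\lambda_iy_ig_{ij}\tilde x_i. \tag{8}
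$$

They imply $\|u_j\|=|a_j|$, and they are invariant under positive rescaling of a neuron.

The *pattern* of $u$ is the pair $(A,K)$, where $A=\{i:\langle u,\tilde x_i\rangle>0\}$ and $K=\{i:\langle u,\tilde x_i\rangle=0\}$. Let $P_K$ be the orthogonal projection onto $\{\tilde x_i:i\in K\}^\perp$. By (8), a nonzero neuron with pattern $(A,K)$ satisfies

$$
P_K\sum_{i\in A}\lambda_iy_i\tilde x_i=\frac{u_j}{a_j},\quad\text{a unit vector}. \tag{9}
$$

Along a successful GF trajectory, define

$$
\rho=-\ln\sum_i\exp(-q_i),\qquad\pi_i=\exp(\rho-q_i),\qquad H=-\sum_i\pi_i\ln\pi_i,\qquad H_{\min}=-\ln\max_i\pi_i.
$$

Then $\pi$ is a probability vector, $\sum_i\pi_iq_i=\rho+H$, and $\min_iq_i=\rho+H_{\min}$. Also $\rho\sim\ln t$.

## B Auxiliary Lemmas

**Lemma B.1.** *Let $\nu$ be the law $\mathcal N(0,\sigma^2I_k)$. A measurable set $E$ of diameter at most $2R$ satisfies $\nu(E)\le\nu(\{\|\eta\|\le R\})$.*

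*Proof.* Replace $E$ by its closed convex hull, which has the same diameter. The set $\frac12E+\frac12(-E)$ lies in the centered ball of radius $R$. Gaussian measures are log-concave [14], so $\nu(\frac12A+\frac12B)\ge\sqrt{\nu(A)\nu(B)}$ for convex $A,B$. Apply this with $A=E$ and $B=-E$, and use $\nu(-E)=\nu(E)$. ∎

The next lemma uses the smoothed margin of Lyu and Li [2], keeping the entropy term.

**Lemma B.2.** *Suppose that GF on (4) succeeds, and let $\Lambda$ be the set of multipliers of the limiting KKT point. Once $\rho>0$, the variable $\tau=\ln\|\theta\|$ can be used as time. With primes denoting derivatives in $\tau$, the following hold almost everywhere:*

$$
a_j'=G_\lambda(u_j),\qquad u_j'=a_j\sum_i\lambda_iy_ig_{ij}\tilde x_i,\qquad\text{where }\ \lambda(\tau)=\frac{\|\theta\|^2}{2(\rho+H)}\,\pi, \tag{10}
$$

$$
\big(\rho\exp(-2\tau)\big)'\ge2H\exp(-2\tau). \tag{11}
$$

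*Moreover, $\|\lambda(\tau)\|_1\to1/(2\bar\gamma_\infty)$, and $\{\tau:\operatorname{dist}(\lambda(\tau),\Lambda)>\epsilon\}$ has finite measure for every $\epsilon>0$.*

*Proof.* Almost everywhere, $\dot\theta=\frac1n\sum_i\exp(-q_i)h_i$ for some $h_i\in\partial q_i(\theta)$. Homogeneity gives $\langle h_i,\theta\rangle=2q_i$. The chain rule $\dot q_i=\langle h_i,\dot\theta\rangle$ holds almost everywhere, because a preactivation has zero derivative almost everywhere on its zero set. Hence

$$
\dot\tau=\frac{2\exp(-\rho)(\rho+H)}{n\|\theta\|^2}>0,\qquad\theta'=\sum_i\lambda_ih_i,
$$

which is (10).

Put $\omega=\|\theta'-\theta\|/\|\theta\|$. Since $\langle\theta',\theta\rangle=\|\theta\|^2$, we have

$$
\rho'=\sum_i\pi_i\langle h_i,\theta'\rangle=2(\rho+H)(1+\omega^2),
$$

and therefore

$$
\big(\rho\exp(-2\tau)\big)'=2\exp(-2\tau)\big(H+(\rho+H)\omega^2\big).
$$

This proves (11). Because $\rho\exp(-2\tau)\to\bar\gamma_\infty\in(0,\infty)$, it also gives $\int\omega^2\,d\tau<\infty$. The same convergence gives the limit of $\|\lambda\|_1$.

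If $i$ does not attain the minimum margin in the limit, then $\lambda_i(\tau)\to0$. Subdifferentials have closed graphs. So along any sequence $\tau\to\infty$ on which $\omega\to0$, every limit point of $\lambda(\tau)$ lies in $\Lambda$. Consequently, at large times $\operatorname{dist}(\lambda,\Lambda)>\epsilon$ forces $\omega$ above a positive constant. Such times have finite measure. ∎

**Lemma B.3.** *For a fixed dataset, the KKT points of (4), over all widths, have only finitely many values of $\frac12\|\theta\|^2$. At each of them this value equals $\|\lambda\|_1$.*

*Proof.* By (8), $\|\lambda\|_1=\sum_i\lambda_iq_i(\theta)=\sum_ja_j^2=\frac12\|\theta\|^2$. Let $(\hat\theta,\hat\lambda)$ be another KKT pair whose nonzero neurons have the same set of patterns. Applying (9) to $\hat\lambda$ gives

$$
\|\hat\lambda\|_1\le\sum_i\hat\lambda_iq_i(\theta)=\sum_ja_j\Big\langle u_j,\ P_{K_j}\sum_{i\in A_j}\hat\lambda_iy_i\tilde x_i\Big\rangle\le\sum_ja_j^2=\|\lambda\|_1.
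$$

By symmetry, equality holds. There are finitely many sets of patterns. ∎

## C Proof of Theorem 3.2

**Lemma C.1.** *Under Assumption 3.1, fix $\theta_V$, points $v_+,v_-\in V$, and $R>0$. The probability over $\Xi$ that*

$$
\Phi(\theta;v_++z)>0\ge\Phi(\theta;v_-+z)\quad\text{for all }z\in V^\perp\text{ with }\|z\|\le R \tag{12}
$$

*is at most $\mathbb P\big[\sigma^2\chi_k^2\le\|W(v_+-v_-)\|^2/(4R^2)\big]$.*

*Proof.* Put $w=W_V(v_+-v_-)$. If $w=0$, then (12) fails at $z=0$. Otherwise let $\hat w=w/\|w\|$, and decompose

$$
\Xi=\hat w\eta^\top+\Xi_0,\qquad\eta=\Xi^\top\hat w.
$$

The vector $\eta$ has law $\mathcal N(0,\sigma^2I_k)$ and is independent of $\Xi_0$. Fix $\Xi_0$, and let $E$ be the set of $\eta$ for which (12) holds.

Suppose that $\eta_1,\eta_2\in E$ and $\|\eta_2-\eta_1\|\ge\|w\|/R$. The vector

$$
z=\|w\|\,\frac{\eta_2-\eta_1}{\|\eta_2-\eta_1\|^2}
$$

has norm at most $R$, and $\hat w\langle\eta_2-\eta_1,z\rangle=w$. Therefore

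$$
W_Vv_++(\hat w\eta_1^\top+\Xi_0)z=W_Vv_-+(\hat w\eta_2^\top+\Xi_0)z.
$$

The function $F(\phi;\cdot)$ is positive at the left side because $\eta_1\in E$. It is nonpositive at the right side because $\eta_2\in E$. This is a contradiction.

Thus $E$ has diameter at most $\|w\|/R$. Apply Lemma B.1 and integrate over $\Xi_0$. ∎

*Proof of Theorem 3.2.* Condition on the trajectory of $\theta_V$, which leaves the law of $\Xi$ unchanged. Let $x_+$ be the point labeled $+1$, and put

$$
h=\frac{\gamma^{\star2}-r^2}{\gamma^\star},\qquad R=\frac{r\sqrt{\gamma^{\star2}-r^2}}{\gamma^\star},\qquad v_\pm=\frac{x_++x_-}2\pm he.
$$

For $z\in V^\perp$ with $\|z\|\le R$,

$$
\|v_\pm+z-x_\pm\|^2\le(\gamma^\star-h)^2+R^2=r^2.
$$

Hence $\gamma(\theta_t)>r$ implies (12). Finally,

$$
\frac{\|W_t(v_+-v_-)\|^2}{4R^2}=\|W_te\|^2\,\frac{h^2}{R^2}=\|W_te\|^2\Big(\frac{\gamma^{\star2}}{r^2}-1\Big),
$$

so Lemma C.1 gives (3). ∎

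## D Proofs for Section 4

### D.1 Proof of Theorem 4.1

The trajectory of $\theta_V$ is itself a training trajectory of an $L$-layer network on $V$. Success of either network forces $\|\theta_V\|\to\infty$, and hence $\|\theta_V\|/\|\theta\|\to1$. So success is determined by the trajectory of $\theta_V$. The same is true of $C$, of directional convergence, and of the limiting network, whose $\Xi$ block is zero.

The Chernoff bound $\mathbb P[\chi_k^2\le uk]\le(u\exp(1-u))^{k/2}$ for $0<u<1$ gives $\mathbb P[\chi_k^2\le\delta^2k/3]\le\delta^k$. For every unit vector $e\in V$, it follows that

$$
\mathbb P\big[\sigma^2\chi_k^2\le\varepsilon_t^2\|W_te\|^2\big]\le\delta^k. \tag{13}
$$

*Part 1.* Apply (3) with $r=\gamma^\star/\sqrt{1+\varepsilon_t^2}$, and use (13). If $\gamma^\star-\gamma(\theta_t)=o((\ln t)^{-2/L})$, then the resulting inequality fails at all large integer times. By Fatou's lemma, this event has probability at most $\delta^k$. Now let $\delta\to0$.

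*Part 2.* The limiting network is piecewise affine and depends only on the projection of its input to $V$. Choose a finite hyperplane arrangement in $V$ on whose open cells its sign is constant. A generic segment from near a positive training point to near a negative one crosses from cell to cell only through facets.

Hence there is a point $v\in V$ with $\|v\|<2$ in the relative interior of a facet that separates a positive cell from a nonpositive cell. Let $e$ be the unit normal pointing to the positive side. For large $t$, all points

$$
v\pm\varepsilon_te+z,\qquad z\in V^\perp,\ \|z\|\le1,
$$

have norm at most $3$ and are at distance $\varepsilon_t$ from $\partial P_\infty$. Thus $D_t<\varepsilon_t$ implies (12) with $v_\pm=v\pm\varepsilon_te$ and $R=1$. Lemma C.1 and (13) finish the proof. ∎

### D.2 Proof of Proposition 4.2

Write an input as $\xi e_1+z$ with $z\perp e_1$. Without biases the network is positively homogeneous in its input, so

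$$
\operatorname{sign}(\xi)\,\Phi(\theta_t;\xi e_1)\ge|\xi|\min_iq_i.
$$

The layers after the first form a $\|\theta_t\|^{L-1}$-Lipschitz map. At large times the prediction at $\xi e_1+z$ is therefore $\operatorname{sign}(\xi)$ whenever $|\xi|>\kappa_t\|z\|$, where

$$
\kappa_t=\frac{\|\Xi\|\,\|\theta_t\|^{L-1}}{\min_iq_i}=O\big((\ln t)^{-1/L}\big).
$$

Consequently $\gamma(\theta_t)\ge(1+\kappa_t^2)^{-1/2}\ge1-\kappa_t^2/2$. Here $\gamma^\star=1$. The limiting boundary is $\{\xi=0\}$, so $D_t\le3\kappa_t$. ∎

## E Proof of Theorem 5.1

Let $\Lambda_{\rm all}$ consist of the vectors $\lambda\ge0$ with the following two properties:

- $\|\lambda\|_1$ is one of the values in Lemma B.3;
- equations (8) have a solution with $a=1$ and a solution with $a=-1$.

This set is compact and does not contain $0$. It contains the multipliers of every KKT point at every width, since fitting both labels requires neurons of both signs.

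**Step 1: generically, no $\lambda\in\Lambda_{\rm all}$ is constant on its support.** For disjoint index sets $A,K$ with $|K|\le d$, define the rational function of the inputs

$$
N_{A,K}=\Big\|P_K\sum_{i\in A}y_i\tilde x_i\Big\|^2.
$$

We claim that if $N_{A,K}$ is not identically zero, then it determines $(A,K)$. Fix all inputs other than $x_i$ at generic values.

- If $i\in A$, the function is unbounded in $x_i$, because the span of $\{\tilde x_l:l\in K\}$ does not contain $\mathbb R^d\times\{0\}$.
- If $i\in K$, it equals $\|z\|^2-\langle z,w\rangle^2/\|w\|^2$, where $z=P_{K\setminus\{i\}}\sum_{l\in A}y_l\tilde x_l\ne0$ and $w=P_{K\setminus\{i\}}\tilde x_i$. As $x_i$ varies, the lines spanned by $w$ are dense among the lines of a space of dimension at least two. So the function is bounded and nonconstant.
- Otherwise it is constant in $x_i$.

This proves the claim. Now exclude the null set of inputs for which some collection of at most $d+1$ vectors $\tilde x_i$ is dependent, or two different functions $N_{A,K}$ take the same value.

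Suppose that $\lambda\in\Lambda_{\rm all}$ equals $\kappa>0$ on its support. Let $u_\pm$ be the unit vectors solving (8) with $a=\pm1$, and let $(A_\pm,K_\pm)$ be their patterns restricted to that support. Then $|K_\pm|\le d$, and (9) gives $N_{A_+,K_+}=\kappa^{-2}=N_{A_-,K_-}$. So the two patterns coincide, and (9) gives $u_-=-u_+$. But both vectors are active on the nonempty set $A_+$, which is a contradiction.

The difference $H-H_{\min}$ is continuous and nonnegative on the simplex. It vanishes only at vectors that are constant on their support. Therefore

$$
c=\min_{\lambda\in\Lambda_{\rm all}}(H-H_{\min})\big(\lambda/\|\lambda\|_1\big)>0.
$$

**Step 2: the rate.** Integrate (11) from $\tau$ to infinity, and use $\bar\gamma=(\rho+H_{\min})\exp(-2\tau)$. This gives

$$
\exp(2\tau)\big(\bar\gamma_\infty-\bar\gamma\big)\ge\int_0^\infty2\exp(-2u)\,H(\tau+u)\,du-H_{\min}(\tau).
$$

Average over $\tau\in[\tau_0,T]$. Since $0\le H\le\ln n$, the average of the right side differs from that of $H-H_{\min}$ by $O(1/T)$. By Lemma B.2, the lower limit of this average is at least $c$. Thus the upper limit of the left side is at least $c$. The theorem follows because $\exp(2\tau)\bar\gamma_\infty\sim\rho\sim\ln t$. ∎

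## F Proof of Theorem 5.2

A neuron with breakpoint $\beta$ has direction $n(\beta)=(1,-\beta)/s(\beta)$ if it is right-active, and $-n(\beta)$ if it is left-active. For multipliers $\lambda$, put $v=\sum_i\lambda_iy_i\tilde x_i$ and

$$
G^{\rm R}(\beta)=\sum_i\lambda_iy_i[x_i-\beta]_+,\qquad G^{\rm L}(\beta)=\sum_i\lambda_iy_i[\beta-x_i]_+.
$$

Then $G_\lambda(n(\beta))=G^{\rm R}(\beta)/s(\beta)$ and $G_\lambda(-n(\beta))=G^{\rm L}(\beta)/s(\beta)$. Their difference is governed by the affine function

$$
G^{\rm R}(\beta)-G^{\rm L}(\beta)=\langle v,(1,-\beta)\rangle. \tag{14}
$$

Write $\Gamma(\psi)=G_{\lambda^\star}(\cos\psi,\sin\psi)$. We will use the identity

$$
\frac{d}{d\beta}\,\frac{\beta-z}{s(\beta)}=\frac{1+z\beta}{s(\beta)^3}>0\qquad\text{for }z,\beta\in(-1,1). \tag{15}
$$

### F.1 The limiting network

**Lemma F.1.** *Under the hypotheses of Theorem 5.2, the limiting KKT network $f$ has the following properties.*

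1. *It equals $\ell_l$ on $I_l$, and $|f|>1$ outside the closed gaps.*
2. *Its only multiplier vector is $\lambda^\star$.*
3. *For either orientation, $\Gamma'$ has constant sign and is bounded away from zero on the directions with breakpoint in a given gap.*
4. *If a nonzero neuron of $f$ has its breakpoint in $S$, then $\operatorname{sign}(a_j)\Gamma$ has a local maximum at its direction, with both one-sided derivatives nonzero.*

*Proof for $J=1$.* Let the gap be $(p,p')$. By symmetry, assume that the negative labels lie on the left. Fix $z\in(p,p')$, so that $y_i(x_i-z)>0$ for all $i$.

Consider a nonzero neuron with breakpoint $\beta\in(-1,1)$. The inner product of the second equation in (8) with $(1,-z)$ shows that $a_j>0$ if the neuron is right-active, and $a_j<0$ if it is left-active. The inner product with $(\beta,1)$ gives $\sum_i\lambda_iy_ig_{ij}(1+\beta x_i)=0$, so both labels contribute to this sum. Hence $\beta\le p$ for a right-active neuron and $\beta\ge p'$ for a left-active one.

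In the first case $G^{\rm R}(\beta)=s(\beta)$ and $G^{\rm L}(\beta)\le0$. In the second, $G^{\rm L}(\beta)=-s(\beta)$ and $G^{\rm R}(\beta)\ge0$. Either way, (14) gives

$$
\langle v,n(\beta)\rangle\ge1. \tag{16}
$$

Any other nonzero neuron is active on all of $(-1,1)$, so $u_j/a_j=v$ and $\|v\|=1$. All such neurons have the same sign, so some neuron does have a breakpoint $\beta\in(-1,1)$. Then (16) forces $v=n(\beta)$, which contradicts activity on all of $(-1,1)$. Thus there are no other nonzero neurons.

Both orientations occur, so $f$ is strictly increasing, and only $p,p'$ can have positive multipliers. If a right-active neuron had $\beta<p$, then $v=n(\beta)$, contradicting (16) for a left-active neuron. Hence $\beta=p$. Symmetrically, left-active neurons have breakpoint $p'$. The equations $G^{\rm R}(p)=s(p)$ and $G^{\rm L}(p')=-s(p')$ now give (5). Properties 1 and 2 follow.

On the gap, $G^{\rm R}$ and $G^{\rm L}$ are nonzero multiples of $\beta-p'$ and $\beta-p$. So (15) gives property 3. For each neuron, solving (8) for the subgradient at its breakpoint gives $(1+pp')/(s(p)s(p'))\in(0,1)$. The two one-sided derivatives of $\Gamma$ correspond to the subgradients $0$ and $1$, so they are nonzero and have opposite signs. Since $|\Gamma|$ decreases into the gap, property 4 follows.

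*Proof for $J\ge3$.* Let

$$
f^\star=\ell_1+\sum_{l<J}\mu_l[x-\beta_l]_+,\qquad\text{where }\ \ell_{l+1}-\ell_l=\mu_l(x-\beta_l).
$$

This function has property 1 and fits the labels. Call the closed interval between $I_l$ and $I_{l+1}$ the $l$-th *block*. The point $\beta_l$ lies in its interior unless the block is a single point. The sign of $\mu_l$ is opposite to the label of the block.

*Representing $f^\star$.* At each $\beta_l$, assign a fraction $t_l\in[0,1]$ of $\mu_l$ to left-active neurons and the rest to right-active neurons. The resulting network equals $f^\star$ exactly when

$$
\sum_{l=1}^J(t_{l-1}-t_l)\ell_l=0,\qquad\text{with }t_0=1,\ t_J=0. \tag{17}
$$

The functions $\ell_1,\ell_2,\ell_3$ have slopes of alternating signs and increasing zeros, so a convex combination of them vanishes. Thus (17) has a solution with $1=t_0\ge t_1\ge\dots\ge t_J=0$.

*Optimality.* Define a continuous function $Q$ as follows. It equals $\operatorname{sign}(\mu_l)T_l$ on the $l$-th block, is zero on the two outer rays, and is affine on each gap. Its slope jump at $x_i$ is $y_i\lambda_i^\star$, by (5). Since $Q$ has compact support, $G^{\rm R}=G^{\rm L}=Q$ for the multipliers $\lambda^\star$.

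On a gap, $Q$ is a nonzero multiple of $\beta-z$ for some $z$ in the closed gap. Hence (15) gives property 3. On the $l$-th block, Cauchy–Schwarz gives $|Q|\le s$, with equality only at $\beta_l$. So $|\Gamma|\le1$, with equality only at the directions $\pm n(\beta_l)$. Every feasible $\theta$, of any width, therefore satisfies

$$
\|\lambda^\star\|_1\le\sum_i\lambda_i^\star q_i(\theta)=\sum_ja_jG_{\lambda^\star}(u_j)\le\sum_j|a_j|\,\|u_j\|\le\tfrac12\|\theta\|^2.
$$

The representation of $f^\star$ above, scaled so that $|a_j|=\|u_j\|$, attains equality throughout. Hence every optimal network does too. Such a network has breakpoints only at the $\beta_l$, with the signs of the $\mu_l$, and it equals the labels on $S$. So $f=f^\star$, which proves property 1.

A breakpoint lies in $S$ only when its block is a single point. It then has a gap on each side, which gives property 4.

*Uniqueness of the multipliers.* We first show that, generically, every solution of (17) has at least two fractions in $(0,1)$. Suppose that $t_l\in\{0,1\}$ for all $l\ne l_0$. Evaluating (17) at $\beta_{l_0}$ eliminates $t_{l_0}$ and gives

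$$
\sum_l\epsilon_l\,\ell_l(\beta_{l_0})=0,\qquad\epsilon_l\in\{0,\pm1\},\quad\sum_l\epsilon_l=1.
$$

There are finitely many such rational equations in the inputs, and none is an identity. If $\epsilon_l\ne0$ for some $l\notin\{l_0,l_0+1\}$, shrinking $I_l$ makes that term unbounded while the others stay bounded. Otherwise the sum equals $f^\star(\beta_{l_0})\ne0$. We exclude the null set on which one of these equations holds.

Two breakpoints now carry neurons of both orientations. For any multiplier vector, the affine function (14) vanishes at both, so $G^{\rm R}=G^{\rm L}$. The multipliers are supported on $S$, so this common function vanishes on the outer rays and is affine on each gap and block. By (8), it equals $\operatorname{sign}(\mu_l)s(\beta_l)$ at $\beta_l$, and it is tangent to $\operatorname{sign}(\mu_l)s$ there when $\beta_l\notin S$. Thus it equals $Q$, which proves property 2. ∎

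### F.2 Convergence of the sample weights

**Lemma F.2.** *We have $\lambda(\tau)\to\lambda^\star$.*

*Proof.* Call a neuron *surviving* if it is nonzero in the limiting direction $\theta_\infty=\lim\theta/\|\theta\|$. Call it *pinned* if, in addition, its limiting breakpoint lies in $S$.

Let $\psi_j$ be the polar angle of $u_j\ne0$. By (10), $|\psi_j'|=O(|a_j|/\|u_j\|)$. Whenever the current breakpoint is not in $S$,

$$
\psi_j'=\frac{a_j}{\|u_j\|}\Big(\Gamma'(\psi_j)+O(\|\lambda-\lambda^\star\|)\Big). \tag{18}
$$

For a pinned neuron, $|a_j|/\|u_j\|\to1$ and $\psi_j$ converges to some $\psi_j^\star$. Call a time *good* if $\|\lambda-\lambda^\star\|\le\epsilon_0$, for a small fixed $\epsilon_0$. By property 4, at large good times $|\psi_j-\psi_j^\star|$ decreases at a speed bounded below, unless it is zero. At other times its speed is bounded above, and those times have finite measure by Lemma B.2.

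Say that the network is *locked* when $\psi_j=\psi_j^\star$ for every pinned neuron. The preceding bounds show that it is locked outside a set of times of finite measure. They also show that, at large times, it stays locked for as long as the times remain good.

Let $\Pi$ be the orthogonal projection of parameter space onto the subspace in which each pinned $u_j$ is parallel to its limit. On a locked interval $\theta'=\Pi\theta'$, so

$$
q_i'=\sum_l\lambda_l\langle\Pi h_i,\Pi h_l\rangle.
$$

For $x_i\in S$, the vector $\Pi h_i/\|\theta\|$ converges to a limit $\varphi_i$. Indeed, the blocks of non-surviving neurons tend to zero, and $\Pi$ removes the only ambiguous subgradients of the surviving ones. The KKT conditions give $\theta_\infty=\sum_{x_i\in S}\lambda_i^\star\varphi_i$ and $\langle\varphi_i,\theta_\infty\rangle=2\bar\gamma_\infty$. Let $M$ be the Gram matrix of the $\varphi_i$. Since $\lambda_i\to0$ off $S$, on locked intervals we have

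$$
q_S'=\|\theta\|^2\big(M\lambda_S+o(1)\big),\qquad M\lambda_S^\star=2\bar\gamma_\infty\mathbf 1. \tag{19}
$$

The matrix $M$ is positive definite. To see this, note that by property 4 the subgradients at the pinned breakpoints lie strictly between $0$ and $1$. If $\sum_i\nu_i\varphi_i=0$ for some $\nu\neq0$, a small adjustment of those subgradients would make $\lambda^\star+\epsilon\nu$ another multiplier vector. This contradicts property 2.

Put $\pi^\star=\lambda^\star/\|\lambda^\star\|_1$ and $\mathcal D=\sum_{x_i\in S}\pi_i^\star\ln(\pi_i^\star/\pi_i)$. Then $\mathcal D'=\sum_i(\pi_i^\star-\pi_i)q_i'$. Off $S$ we have $\pi_i\to0$ and $q_i'=O(\|\theta\|^2)$. Also $\lambda=(\|\lambda^\star\|_1+o(1))\pi$. So (19) gives, on locked intervals,

$$
\mathcal D'=-\|\theta\|^2\Big(\|\lambda^\star\|_1\,(\pi-\pi^\star)_S^\top M(\pi-\pi^\star)_S+o(1)\Big). \tag{20}
$$

Take $\epsilon>0$ so small that large times with $\mathcal D\le2\epsilon$ are good. By Lemma B.2, there are arbitrarily large locked times with $\mathcal D<\epsilon$. From such a time, the network stays locked while $\mathcal D\le2\epsilon$, and (20) is negative whenever $\epsilon\le\mathcal D\le2\epsilon$. Hence $\mathcal D\le\epsilon$ from then on. Since $\epsilon$ is arbitrary, $\pi\to\pi^\star$, and so $\lambda\to\lambda^\star$. ∎

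### F.3 Neurons inside a gap

A neuron of constant size inside a gap would change the constant in (6). The next lemma excludes this, including for neurons that do not survive.

**Lemma F.3.** *For every neuron $(a,u)$ and every $\epsilon>0$, the set of times at which its breakpoint lies in a gap and $|a|\|u\|\ge\epsilon$ is bounded.*

*Proof.* Put $\xi=(a,u)$. By (10), $a^2-\|u\|^2$ is constant and $\|\xi'\|=O(\|\xi\|)$. So $\xi$ is either always zero or never zero, and we may assume the latter.

Let $\hat\xi=\xi/\|\xi\|$ and $N=aG_{\lambda^\star}(u)/\|\xi\|^2$. Let $\zeta$ be the right side of (10) with $\lambda^\star$ in place of $\lambda$. Then $\langle\zeta,\xi\rangle=2N\|\xi\|^2$, and $\xi'=\zeta+o(\|\xi\|)$ by Lemma F.2. It follows that

$$
N'=\frac{\|\zeta-2N\xi\|^2}{\|\xi\|^2}+o(1)=\|\hat\xi'\|^2+o(1). \tag{21}
$$

The equation $\zeta=2N\xi$ can hold for only finitely many values of $N$. Indeed, if $N\ne0$, the computation leading to (9) gives $2|N|=\|P_K\sum_{i\in A}\lambda_i^\star y_i\tilde x_i\|$ for some pattern $(A,K)$. By compactness and (21), $N$ is increasing at large times whenever it is near any other given value. So it cannot cross that value downwards. Being bounded, $N$ therefore converges. Now (21) shows that the variation of $\hat\xi$ on $[\tau-1,\tau+1]$ tends to zero.

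Suppose that the set in the statement contains arbitrarily large times $\tau$. At those times the conservation law bounds $|a|/\|u\|$ above and away from zero. Since $\hat\xi$ is nearly constant, the same holds on $[\tau-1,\tau+1]$, and $a$ keeps its sign there.

By (18) and property 3, the angle of $u$ moves in a fixed direction, at a speed bounded below, while the breakpoint is in the gap. Follow time forwards or backwards, whichever moves the angle towards the farther end of the gap. Within one time unit the angle changes by at least a fixed positive amount. This contradicts the vanishing variation of $\hat\xi$. ∎

### F.4 Completing the proof

By Lemma F.3, on a gap $(p,p')$ the network differs by $o(1)$ from the affine function with the same endpoint values. That function has slope of order $\rho$, and it vanishes at

$$
\frac{p+p'}2+\frac{p'-p}2\cdot\frac{q_p-q_{p'}}{q_p+q_{p'}}.
$$

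Since $q_i=\rho-\ln\pi_i$, Lemma F.2 gives $q_p-q_{p'}\to\ln(\lambda^\star_{p'}/\lambda^\star_p)$ and $q_p+q_{p'}\sim2\ln t$. This proves (6).

The functions $\Phi(\theta_t;\cdot)/\rho$ converge uniformly to $f$ on $[-2,2]$. By property 1, they eventually have no zeros there outside the gaps. The robustness margin is thus determined by the zeros in the shortest gaps, which gives (7).

It remains to show that $\lambda_p^\star\ne\lambda_{p'}^\star$ for almost all inputs. This is clear for $J=1$. For $J\ge3$, the difference is analytic on the connected set of ordered inputs, so it suffices to show that it is not identically zero.

- If $p$ or $p'$ is also an endpoint of another gap, shrink that other gap. By (5), one multiplier diverges and the other stays bounded.
- Otherwise $\lambda_p^\star-\lambda_{p'}^\star$ is the slope of $T_{l-1}+T_l$, where $(p,p')=I_l$. This slope is positive when all inputs are positive. ∎

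Finally, we verify that the optimality hypothesis holds on a nonempty open set of initializations when $m\ge2J$. The representation of $f^\star$ uses fewer than $2J$ neurons. By Lemma B.3, the largest normalized margin of a KKT point is separated from all smaller ones. Near a sufficiently large multiple of an optimal network, $\rho/\|\theta\|^2$ is positive and exceeds all those smaller values. By (11) this ratio never decreases, so GF started there converges in direction to an optimal network.
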